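\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Recovering the spectrum of a normal mean in deformed GinUEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the deformed complex Ginibre ensemble with a bounded normal mean and a known time parameter. We prove that the limiting eigenvalue distribution determines the limiting spectral measure of the mean, through an optimal stopping formula. Among all bounded operators that produce this distribution, the normal ones are exactly the minimizers of the $L^2$ norm. We find the order of the modulus of continuity of the inverse map, and recover the spectral measure from the eigenvalues of one $N\times N$ sample with expected Wasserstein error $O(1/\log N)$. Within the class of finitely supported spectral measures, the density near one bulk point already determines the time parameter and, unless the atoms are collinear, the measure itself.
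\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

We begin with the model.

\begin{definition}\label{model}
Given an $N\times N$ matrix $A$ and $\tau>0$, the deformed GinUE with mean $A$ and time parameter $\tau$ is the law of
\[
X=A+\sqrt{\tau/N}\,G,
\]
where the entries of $G$ are independent standard complex Gaussian variables.
\end{definition}

Suppose that the means are normal and uniformly bounded, and that their spectral measures converge to $\nu$. Then the eigenvalue distribution of $X$ converges to a measure $\mu_{\nu,\tau}$. This is the Brown measure of $x+\sqrt\tau c$, where $x$ is normal with spectral measure $\nu$ and $c$ is a standard circular element $*$-free from $x$; see \cite{Kh,Sn,BCC}. Its support, density and edge behaviour are studied in \cite{HZ,Zho,BYZ,EJ}.

At the microscopic level almost nothing of the mean survives. For finitely supported $\nu$, and under some conditions on the form of $A$, Zhang \cite{Zha} proved that the correlation functions at a bulk point other than an atom converge to those of the Ginibre ensemble. Related results for other means are in \cite{MO,ASS}. In Zhang's theorem the atoms, their weights and $\tau$ enter only through one scaling factor, the density of $\mu_{\nu,\tau}$ at the point of observation. We ask how much this factor remembers.

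\begin{quote}
Does $\mu_{\nu,\tau}$ determine $\nu$? If $\nu$ has finitely many atoms, is the density near a single bulk point enough?
\end{quote}

The Hermitian analogue of the first question is free deconvolution. There uniqueness follows at once from additivity of the $R$-transform, and the literature deals with reconstruction and error bounds \cite{ATV,MNPRT,Ta}. That argument does not apply here, since the Brown measure of an operator does not determine its $*$-moments. What one can read off directly are the holomorphic moments $\int w^k d\mu_{\nu,\tau}=\int a^k d\nu$. They determine $\nu$ if it is known in advance to be finitely supported, or to live on the real line or the unit circle. In general they do not: they are the same for all rotation invariant $\nu$. We know of no earlier treatment of either question for general normal means, respectively general finite configurations of atoms.

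We show that the first answer is yes. The second is also yes, except for one explicit ambiguity when the atoms are collinear.

\subsection{Main results}

All measures $\nu$ below are compactly supported probability measures on $\C$. The \emph{bulk} is the open set where $\int|z-a|^{-2}d\nu(a)>1/\tau$. At a bulk point $z$ let $t_0=t_0(z)>0$ solve $\int(|z-a|^2+t_0)^{-1}d\nu(a)=1/\tau$. The density of $\mu_{\nu,\tau}$ there is \cite{BCC,Zha}
\begin{equation}\label{density}
\rho_{\nu,\tau}(z)=\frac1\pi\Big(t_0P_1+\frac{|P_0|^2}{P_1}\Big),\quad
P_0=\int\frac{(a-z)\,d\nu(a)}{(|z-a|^2+t_0)^2},\quad
P_1=\int\frac{d\nu(a)}{(|z-a|^2+t_0)^2}.
\end{equation}

The inversion formula uses a diffusion $(Z,Y)$ on $\C\times(0,\infty)$. Under $\PP_{z,t}$, let $Z$ be a complex Brownian motion from $z$ with $\E|Z_s-z|^2=s$. Let $Y$ be an independent solution of $dY=\sqrt{2Y}\,dB$, $Y_0=t$, with $B$ a standard real Brownian motion, run until the time $\zeta$ at which it hits $0$. For a measure $\mu$ whose logarithmic potential $\Phi_\mu(z)=\int\log|z-w|^2d\mu(w)$ is bounded below, put
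\begin{equation}\label{V}
V_{\mu,\tau}(z,t)=\inf_{T<\zeta}\ \E_{z,t}\Big[\Phi_\mu(Z_T)+\frac{Y_T}{\tau}\Big],
\end{equation}
where $T$ runs over stopping times.

\begin{theorem}\label{inversion}
Let $\tau>0$ and $\mu=\mu_{\nu,\tau}$. For all $z\in\C$ and $t>\tau$,
\begin{equation}\label{inv}
\int\log\big(|z-a|^2+t\big)\,d\nu(a)=V_{\mu,\tau}(z,t).
\end{equation}
In particular, for each fixed $\tau$ the map $\nu\mapsto\mu_{\nu,\tau}$ is injective on compactly supported probability measures.
\end{theorem}

A non-normal mean can produce the same limit as a normal one, but only if it is larger in $L^2$. In the next statement $x$ is a bounded element of a von Neumann algebra with a faithful normal tracial state $\tr{\cdot}$, and $c$ is a standard circular element $*$-free from $x$.

\begin{theorem}\label{schur}
If the Brown measure of $x+\sqrt\tau c$ equals $\mu_{\nu,\tau}$, then
\[
\tr{x^*x}\ge\int|a|^2d\nu(a).
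\]
Equality holds if and only if $x$ is normal with spectral measure $\nu$.
\end{theorem}

For the spectral measures considered in \cite{Zha}, local information suffices and $\tau$ need not be known.

\begin{theorem}\label{local}
Let $\nu,\nu'$ be finitely supported and let $\tau,\tau'>0$. Let $O$ be a non-empty open set contained in the bulks of both $\mu_{\nu,\tau}$ and $\mu_{\nu',\tau'}$. Then $\rho_{\nu,\tau}=\rho_{\nu',\tau'}$ on $O$ if and only if $\tau=\tau'$ and $\nu'$ is the translate of $\nu$ by a vector orthogonal to all differences of atoms of $\nu$. In particular, if the atoms of $\nu$ are not collinear, equality on $O$ forces $(\nu,\tau)=(\nu',\tau')$.
\end{theorem}

The last theorem makes Theorem \ref{inversion} quantitative. Write $\mathcal P_R$ for the probability measures on $\{|a|\le R\}$, $W_1$ for the Wasserstein distance, and $\nu_A$ for the empirical spectral measure of $A$.

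\begin{theorem}\label{stability}
Fix $R,\tau>0$. There is a constant $C=C(R,\tau)$ with the following properties.
\begin{itemize}
\item[(i)] For distinct $\nu,\nu'\in\mathcal P_R$,
\[
W_1(\nu,\nu')\le\frac{C}{\log\big(2+1/W_1(\mu_{\nu,\tau},\mu_{\nu',\tau})\big)}.
\]
The reverse inequality, with $1/C$ in place of $C$, holds along a sequence of pairs with $W_1(\mu_{\nu,\tau},\mu_{\nu',\tau})\to0$.
\item[(ii)] For every $N\ge2$ there is a measurable function $\widehat\nu$ of the eigenvalues of $X$, depending only on $N,R,\tau$, such that for every normal $A$ with $\|A\|\le R$,
\[
\E\,W_1(\widehat\nu,\nu_A)\le \frac{C}{\log N}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For matrices and $\tau=0$, the statement of Theorem \ref{schur} is Schur's inequality $\sum|\lambda_i|^2\le{\rm Tr}\,A^*A$ together with its equality case. In Theorem \ref{stability}, optimality is asserted for the modulus in (i) only. We prove no statistical lower bound for (ii).
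\end{remark}

\begin{remark}\label{example}
One elementary example shows why the hypotheses are needed. Let $\nu$ be uniform on $\{|a|\le r\}$. Integration in polar coordinates gives
\[
\int\frac{d\nu(a)}{|z-a|^2+t}=\frac1{r^2}\log\frac{r^2+t-|z|^2+\sqrt{(r^2+t-|z|^2)^2+4t|z|^2}}{2t}.
\]
Hence the bulk is $\{|z|<r_\tau\}$, where $r_\tau^2=r^2/(1-e^{-r^2/\tau})$, and $t_0=e^{-r^2/\tau}(r_\tau^2-|z|^2)$. By Proposition \ref{known} below, the $\tau$-derivative of the potential is $t_0/\tau^2$, so $\pi\partial_\tau\rho_{\nu,\tau}=-\tau^{-2}e^{-r^2/\tau}$ in the bulk. Also $\pi\rho_{\nu,\tau}\le1/\tau$, by \eqref{density} and Cauchy--Schwarz. Integrating from $\tau$ to $\infty$ shows that $\mu_{\nu,\tau}$ is uniform on $\{|z|\le r_\tau\}$.

The same law arises from $\delta_0$ at time $r_\tau^2$. It also arises at time $\tau$ from a circular, hence non-normal, $x$ of variance $r_\tau^2-\tau$. Thus uniqueness in Theorem \ref{inversion} needs both normality and knowledge of $\tau$, and Theorem \ref{local} needs both measures to be finitely supported.
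\end{remark}

\begin{remark}
The ambiguity for collinear atoms reflects a result of Ho and Zhong \cite{HZ}: for Hermitian $x$ the density is constant on vertical segments in the bulk. Theorem \ref{local} says that for finitely supported measures there is no other ambiguity.
\end{remark}

\section{Variational representation of the logarithmic potential}

\subsection{Notation}

For a bounded operator $x$ as above, $z\in\C$ and $t>0$, set
\begin{equation}\label{SU}
S_x(z,t)=\big\langle\log\big((x-z)^*(x-z)+t\big)\big\rangle,\qquad
U_x(z)=\sup_{t>0}\Big(S_x(z,t)-\frac t\tau\Big).
\end{equation}
Matrices are included, with the normalized trace. If $x$ is normal with spectral measure $\nu$ we write $S_\nu$ and $U_\nu$, so that $S_\nu$ is the left side of \eqref{inv}. With $y=x-z$ we put
\[
H=(y^*y+t)^{-1},\qquad \widetilde H=(yy^*+t)^{-1}.
\]
The function $\partial_tS_x=\tr H$ is strictly decreasing in $t$ and at most $1/t$. Let $t_0(z)$ be the positive solution of $\partial_tS_x=1/\tau$ if there is one, and let $t_0(z)=0$ otherwise.

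The generator of $(Z,Y)$ is
\[
L=\partial_z\partial_{\bar z}+t\,\partial_t^2 .
\]
Since $2Y$ is a squared Bessel process of dimension zero, we have \cite[Chapter XI]{RY}
\begin{equation}\label{zeta}
\PP_{z,t}(\zeta\le s)=e^{-t/s}.
\end{equation}

We use the Fourier transform $\widehat f(\xi)=\int e^{-i\re(\bar\xi z)}f(z)\,d^2z$. Direct differentiation gives
\begin{equation}\label{conv}
\frac1\pi\partial_z\partial_{\bar z}S_\nu(\cdot,t)=\nu*p_t,\qquad
p_t(z)=\frac{t}{\pi(|z|^2+t)^2}=\int_0^\infty\frac s\pi e^{-s|z|^2}\,te^{-st}\,ds .
\end{equation}
Keeping only $s\ge|\xi|/(2\sqrt t)$ in the next integral, we get
\begin{equation}\label{fourier}
\widehat p_t(\xi)=\int_0^\infty e^{-|\xi|^2/(4s)}\,te^{-st}\,ds\ge e^{-\sqrt t|\xi|}.
\end{equation}

\subsection{Sketch of the proofs}

We start from the known formula for the Fuglede--Kadison determinant of $x+\sqrt\tau c-z$, written in variational form. It is due to Zhong \cite{Zho}; see also \cite{BYZ}.

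\begin{proposition}\label{known}
If $\mu$ is the Brown measure of $x+\sqrt\tau c$, then $\Phi_\mu=U_x$ on $\C$.
\end{proposition}

So $\mu$ tells us that $S_x$ lies below the obstacle $\Phi_\mu(z)+t/\tau$ and touches it along the graph of $t_0$. It does not tell us directly where this graph is. For normal $x$ the missing information is supplied by the linear equation $LS_x=0$. The diffusion has to meet the graph, and stopping there is optimal. This leads to the following statement, from which Theorems \ref{inversion} and \ref{schur} follow.

\begin{proposition}\label{stopping}
Let $\mu$ be the Brown measure of $x+\sqrt\tau c$. If $x$ is normal, then $S_x=V_{\mu,\tau}$ on $\C\times(\tau,\infty)$. Otherwise $S_x>V_{\mu,\tau}$ at every point of this set.
\end{proposition}

The map $\Phi_\mu\mapsto V_{\mu,\tau}$ does not increase uniform distances. By \eqref{conv}, stability is therefore reduced to classical deconvolution of $p_\tau$, which plays the role of the Cauchy kernel in \cite{ATV,MNPRT}. To pass to a single sample we use an estimate that is uniform in the mean.

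\begin{proposition}\label{finiteN}
Let $A$ be any $N\times N$ matrix and put $\Phi_N(z)=\frac1N\log|\det(X-z)|^2$. For all $z\in\C$,
\[
\E\,|\Phi_N(z)-U_A(z)|\le\frac{2\log(3N+1)}{N}.
\]
\end{proposition}

The proof of Theorem \ref{local} is algebraic. If $\nu$ has $m$ atoms, then $t_0$ is one of $m$ roots of a polynomial. We show that this polynomial is always irreducible, so that information on one root passes to all of them. As $z\to\infty$, each root singles out one atom and its weight.

\subsection{Three lemmas}

\begin{lemma}\label{maxlemma}
The function $t_0$ is continuous, takes values in $[0,\tau]$, and vanishes for $|z|\ge\|x\|+\sqrt\tau$. For all $t,\varepsilon>0$,
\begin{equation}\label{obstacle}
S_x(z,t)\le U_x(z)+\frac t\tau,\qquad S_x(z,t_0(z)+\varepsilon)\ge U_x(z)+\frac{t_0(z)}\tau .
\end{equation}
Moreover $U_x\ge\log\tau-1$, and $U_x$ is Lipschitz with constant $2/\sqrt\tau$.
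\end{lemma}

\begin{proof}
For $s>0$ the sets $\{t_0>s\}=\{\partial_tS_x(\cdot,s)>1/\tau\}$ and $\{t_0<s\}=\{\partial_tS_x(\cdot,s)<1/\tau\}$ are open, which gives continuity. The next two claims follow from $\tr H\le1/t$, and from $y^*y\ge\tau$ when $|z|\ge\|x\|+\sqrt\tau$. By concavity, the supremum in \eqref{SU} is the limit as $t\downarrow t_0(z)$. Since $S_x$ increases in $t$, \eqref{obstacle} follows. The choice $t=\tau$ gives the lower bound on $U_x$.

For $0<\varepsilon<\tau$ let $U^\varepsilon$ be the maximum of $S_x-t/\tau$ over $t\in[\varepsilon,\tau]$. The maximizer $\max(t_0,\varepsilon)$ is unique and continuous in $z$. Thus $U^\varepsilon$ is $C^1$, and its gradient is $\nabla_zS_x$ at the maximizer. There $\tr H\le1/\tau$, so
\[
|\nabla_zS_x|=2|\tr{yH}|\le2\tr{Hy^*yH}^{1/2}\le2\tr H^{1/2}\le2/\sqrt\tau .
\]
Finally $U^\varepsilon\uparrow U_x$ as $\varepsilon\downarrow0$.
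\end{proof}

\begin{lemma}\label{harmonic}
We have $LS_x=-\frac t2\tr{(H-\widetilde H)^2}$. Thus $LS_x=0$ everywhere if $x$ is normal, and $LS_x<0$ everywhere otherwise.
\end{lemma}

\begin{proof}
We have $\partial_{\bar z}S_x=-\tr{Hy}$, $\partial_zH=Hy^*H$ and $yHy^*=1-t\widetilde H$. This gives the standard identity (cf.\ \cite{HS})
\[
\partial_z\partial_{\bar z}S_x=\tr H-\tr{HyHy^*}=t\tr{H\widetilde H}.
\]
Also $\partial_t^2S_x=-\tr{H^2}=-\tr{\widetilde H^2}$, which proves the formula. The trace is faithful, and $H=\widetilde H$ at any one point is equivalent to $x^*x=xx^*$.
\end{proof}

In the coordinates $(z,\sqrt t)$, the operator $4tL$ is the Laplacian of hyperbolic $3$-space, so $(Z,\sqrt Y)$ is a time-changed hyperbolic Brownian motion. The normal case of the lemma expresses the classical fact that Busemann functions have constant Laplacian. Their averages also appear in the construction of the conformal barycentre \cite{DE}.

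For the third lemma let $\nu=\sum_{\alpha=1}^mc_\alpha\delta_{a_\alpha}$, with distinct $a_\alpha$ and $c_\alpha>0$. Put
\[
k_\alpha=\tau c_\alpha,\qquad \lambda_\alpha(z)=|z|^2-|z-a_\alpha|^2=2\re(\bar a_\alpha z)-|a_\alpha|^2 .
\]
In the variable $u=|z|^2+t$, the equation for $t_0$ becomes $\Pi(z,u)=0$, where
\begin{equation}\label{Pi}
\Pi(z,u)=\Big(1-\sum_{\alpha=1}^m\frac{k_\alpha}{u-\lambda_\alpha(z)}\Big)\prod_{\alpha=1}^m\big(u-\lambda_\alpha(z)\big).
\end{equation}
This is a polynomial of total degree $m$ in $(\re z,\operatorname{Im}z,u)$, monic of degree $m$ in $u$. We record three facts.

\begin{itemize}
\item[(a)] All roots of $\Pi(z,\cdot)$ are real, since it is the characteristic polynomial of the symmetric matrix ${\rm diag}(\lambda_\alpha)+[\sqrt{k_\alpha k_\beta}]$. By \eqref{Pi}, exactly one root $u_+(z)$ exceeds $\max_\alpha\lambda_\alpha(z)$, and it is simple. Hence $u_+$ is real analytic on all of $\C$. In the bulk, $u_+=|z|^2+t_0$.
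\item[(b)] $\Pi(z,\lambda_\alpha)=-k_\alpha\prod_{\beta\ne\alpha}(\lambda_\alpha-\lambda_\beta)$. If $\lambda_\alpha(z)$ coincides with exactly one other $\lambda_\beta(z)$, it is a simple root.
\item[(c)] Let $e$ be a unit vector for which the numbers $\pi_\alpha=2\re(\bar a_\alpha e)$ are distinct. On a line $z=z_*+se$, as $s\to\pm\infty$, the $m$ roots are
\[
u_\alpha(s)=\lambda_\alpha(z)+k_\alpha+O(1/|s|),\qquad\alpha=1,\dots,m.
\]
To see this, put $v=u-\lambda_\alpha$ and apply the implicit function theorem at $1/s=0$ to $v\big(1-\sum_{\beta\ne\alpha}k_\beta/(v+\lambda_\alpha-\lambda_\beta)\big)=k_\alpha$.
\end{itemize}

\begin{lemma}\label{irreducible}
The polynomial $\Pi$ is irreducible in $\C[\re z,\operatorname{Im}z,u]$.
\end{lemma}

\begin{proof}
Suppose that $\Pi=F_1F_2$ with non-constant factors. Each factor has total degree equal to its degree in $u$, and may be taken monic in $u$. By analyticity, one of them, say $F_1$, vanishes identically on $u=u_+(z)$. Since this root is simple, it is never a root of $F_2$.

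The top homogeneous part of $\Pi$ is $\prod_\beta(u-2\re(\bar a_\beta z))$. So that of $F_2$ is the product of these factors over a set $J$ of size $d=\deg F_2\ge1$. Fix $\alpha\in J$ and consider the line $z=a_\alpha+se$, with $e$ as in (c). On this line
\[
\lambda_\alpha-\lambda_\beta=|a_\alpha-a_\beta|^2+(\pi_\alpha-\pi_\beta)s .
\]
For $\beta\neq\alpha$ this vanishes when $1/s=2\re\big(e/(a_\beta-a_\alpha)\big)$. After excluding finitely many more directions $e$, these values of $s$ are distinct.

Let $n(s)$ be the number of roots of $F_2(z,\cdot)$ greater than $\lambda_\alpha(z)$, with multiplicity. At $s=0$ the number $\lambda_\alpha$ is strictly larger than all other $\lambda_\beta$. By (a) and (b), it is then not a root, and $n(0)=0$. The function $n$ can change only at zeros of $s\mapsto F_2(z,\lambda_\alpha(z))$, a non-zero polynomial of degree at most $d$. By (b), it changes by at most one across each zero. Therefore
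\[
n(+\infty)+n(-\infty)\le d .
\]

On the other hand, the roots of $F_2$ divided by $s$ tend to the $\pi_\beta$ with $\beta\in J$. For large $|s|$ they are therefore the $u_\beta(s)$ with $\beta\in J$. Since $k_\alpha>0$, the root $u_\alpha$ exceeds $\lambda_\alpha$ at both ends of the line. Each of the other $d-1$ roots does so at exactly one end. Hence $n(+\infty)+n(-\infty)=d+1$, a contradiction.
\end{proof}

\section{Proofs of the propositions and the main theorems}

\subsection{Proof of Proposition \ref{stopping}}

Fix $(z,t)$ with $t>\tau$, and write $S=S_x$ and $U=U_x=\Phi_\mu$. By \eqref{zeta} and the maximal inequalities for $Y$ and $Z$,
\[
\PP\Big(\sup_{s<\zeta}Y_s>r\Big)\le\frac tr,\qquad
\PP\Big(\sup_{s<\zeta}|Z_s-z|>r\Big)\le\PP(\zeta>r)+\frac1r\le\frac{t+1}r .
\]
Hence
\[
M=\sup_{s<\zeta}\log\big(1+(|Z_s|+\|x\|)^2+Y_s\big)
\]
is integrable, and $S(Z_s,Y_s)\le M$ for all $s<\zeta$.

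Let $T_n$ be the exit time from $\{|z|<n,\ 1/n<t<n\}$. For a stopping time $T<\zeta$ we have, almost surely, $T\wedge T_n=T$ for all large $n$. Dynkin's formula reads
\begin{equation}\label{dynkin}
S(z,t)=\E\,S(Z_{T\wedge T_n},Y_{T\wedge T_n})+\E\int_0^{T\wedge T_n}(-LS)(Z_s,Y_s)\,ds .
\end{equation}

If $x$ is normal, the last term vanishes by Lemma \ref{harmonic}. The reverse Fatou lemma and \eqref{obstacle} then give
\[
S(z,t)\le\E\,S(Z_T,Y_T)\le\E\big[U(Z_T)+Y_T/\tau\big].
\]
Thus $S\le V_{\mu,\tau}$ for normal $x$.

Now let $x$ be arbitrary. For $0<\varepsilon<(t-\tau)/2$ take
\[
T=\inf\{s:\ Y_s\le t_0(Z_s)+\varepsilon\}.
\]
Then $T<\zeta$, and $Y_T=t_0(Z_T)+\varepsilon$ because $t_0$ is continuous. Since $t_0\le\tau$, we have $T\ge T_*$, where $T_*>0$ is the time at which $Y$ first hits $(t+\tau)/2$. Up to time $T$ we have $\log\varepsilon\le S\le M$. We may therefore let $n\to\infty$ in \eqref{dynkin}, by dominated and monotone convergence. Using \eqref{obstacle} and $LS\le0$, we get
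\[
S(z,t)\ge\E\big[U(Z_T)+Y_T/\tau\big]-\frac\varepsilon\tau+\E\int_0^{T_*}(-LS)(Z_s,Y_s)\,ds .
\]
The first term is at least $V_{\mu,\tau}(z,t)$. The last does not depend on $\varepsilon$; by Lemma \ref{harmonic} it is zero for normal $x$ and positive otherwise. Let $\varepsilon\downarrow0$. \qed

\subsection{Proofs of Theorems \ref{inversion} and \ref{schur}}

\begin{proof}[Proof of Theorem \ref{inversion}]
Formula \eqref{inv} is the normal case of Proposition \ref{stopping}. By \eqref{conv}, the pair $(\mu,\tau)$ then determines $\nu*p_t$ for $t>\tau$. By \eqref{fourier}, $\widehat p_t$ has no zeros, so $\nu$ is determined.
\end{proof}

\begin{proof}[Proof of Theorem \ref{schur}]
If $x$ is normal, its spectral measure is $\nu$ by Theorem \ref{inversion}, and equality holds. Suppose that $x$ is not normal, and put $D=S_x-S_\nu$. Then $D>0$ for $t>\tau$ by Proposition \ref{stopping}, and $LD\le0$ by Lemma \ref{harmonic}. Let $\kappa=\min_{|z|\le1}D(z,2\tau)>0$.

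Start the diffusion at $(0,t)$ with $t>2\tau$, and let $T<\zeta$ be the time at which $Y$ hits $2\tau$. It is independent of $Z$. Dynkin's formula, Fatou's lemma and \eqref{zeta} yield
\[
D(0,t)\ge\E\,D(Z_T,2\tau)\ge\kappa\,\E\big[1-e^{-1/T}\big]\ge\kappa\,\PP(\zeta\le t)\big(1-e^{-1/t}\big)=\frac\kappa e\big(1-e^{-1/t}\big).
\]
Expanding the logarithms in $D$, we conclude that
\[
\tr{x^*x}-\int|a|^2d\nu(a)=\lim_{t\to\infty}tD(0,t)\ge\kappa/e>0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{local}}

We use the notation of Lemma \ref{irreducible}, with primes for the objects attached to $(\nu',\tau')$. Define
\[
\mathcal B(z,u)=\sum_{\alpha=1}^m\frac{k_\alpha a_\alpha}{u-\lambda_\alpha(z)},\qquad b(z)=\mathcal B(z,u_+(z)).
\]
The weights $k_\alpha/(u_+-\lambda_\alpha)$ are positive and sum to one. (In the bulk they are the values of $T_\alpha T_\alpha^*$ at the maximum point of the matrix integral in \cite{Zha}.) Thus $b$ is bounded and real analytic on $\C$. In the bulk, $\partial_{\bar z}U_\nu=(\partial_{\bar z}S_\nu)(z,t_0)=(z-b(z))/\tau$, and so
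\begin{equation}\label{rhob}
\pi\rho_{\nu,\tau}(z)=\partial_z\,\frac{z-b(z)}\tau .
\end{equation}
Assume that the two densities agree on $O$.

\medskip
{\bf Step 1: The time parameter.} The function $h=(z-b)/\tau-(z-b')/\tau'$ is real analytic on $\C$. By \eqref{rhob}, $\partial_zh=0$ on $O$, and hence everywhere. Also $h=(1/\tau-1/\tau')z+O(1)$. Liouville's theorem gives $h=h_1\bar z+h_0$ with constants $h_0,h_1$. Then $(1/\tau-1/\tau')z-h_1\bar z$ is bounded, so both coefficients vanish. Therefore
\begin{equation}\label{bw}
\tau=\tau',\qquad b'=b+w\quad\text{for some constant } w\in\C .
\end{equation}

{\bf Step 2: Passage to the other roots.} Call $z$ generic if the $\lambda_\alpha(z)$ are distinct and the $\lambda'_\alpha(z)$ are distinct. For generic $z$, fact (b) shows that $\mathcal B$ is finite at every root of $\Pi$, and likewise for $\mathcal B'$ and $\Pi'$. Put
\[
\Psi(z,v)=\prod_{u':\ \Pi'(z,u')=0}\big(v-\mathcal B'(z,u')\big).
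\]
Its coefficients are symmetric in the roots. By (b), they are therefore rational in $(\re z,\operatorname{Im}z)$, and their denominators are products of differences $\lambda'_\alpha-\lambda'_\beta$. Multiplying $\Psi(z,\mathcal B(z,u)+w)$ by such differences and by a power of $\prod_\alpha(u-\lambda_\alpha)$, we obtain a polynomial $F(z,u)$.

By \eqref{bw}, $F$ and $\Pi$ have the common root $u_+(z)$ for all generic $z$. So their resultant in $u$ vanishes identically, and by Lemma \ref{irreducible}, $\Pi$ divides $F$. Consequently, for every generic $z$ and \emph{every} root $u$ of $\Pi(z,\cdot)$, there is a root $u'$ of $\Pi'(z,\cdot)$ with
\begin{equation}\label{allroots}
\mathcal B(z,u)+w=\mathcal B'(z,u').
\end{equation}

{\bf Step 3: Atoms and weights.} Choose $e$ as in (c) for both measures. Then $z=se$ is generic for large $s$. At any root we have $\sum_\beta k_\beta/(u-\lambda_\beta)=1$, so (c) gives
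\[
\mathcal B(se,u_\alpha(s))=a_\alpha+\sum_{\beta\ne\alpha}\frac{k_\beta(a_\beta-a_\alpha)}{u_\alpha(s)-\lambda_\beta(se)}
=a_\alpha+\frac{\gamma_\alpha}s+O(s^{-2}),\qquad
\gamma_\alpha=\sum_{\beta\ne\alpha}\frac{k_\beta(a_\beta-a_\alpha)}{\pi_\alpha-\pi_\beta}.
\]
Note that $2\re(\bar\gamma_\alpha e)=-\sum_{\beta\ne\alpha}k_\beta=k_\alpha-\tau$.

Fix $\alpha$. Along some sequence $s\to\infty$, \eqref{allroots} holds with $u=u_\alpha(s)$ and $u'=u'_{\alpha'}(s)$ for one index $\alpha'$. Comparing the two expansions gives $a'_{\alpha'}=a_\alpha+w$ and $\gamma'_{\alpha'}=\gamma_\alpha$, whence $k'_{\alpha'}=k_\alpha$. Both measures have mass one, so $\nu'$ is the translate of $\nu$ by $w$.

\medskip
{\bf Step 4: The translation.} The weights in $b(z)$ depend on $z$ and the atoms only through the distances $|z-a_\alpha|$. Hence $b'(z+w)=b(z)+w$, and \eqref{bw} gives $b(z+w)=b(z)$. The weight of $a_\beta$ in $b(nw)$ is at most
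\[
\frac{k_\beta}{\max_\alpha\lambda_\alpha(nw)-\lambda_\beta(nw)} .
\]
As $n\to+\infty$ this tends to zero unless $\re(\bar a_\beta w)$ is maximal. Since $b(nw)=b(0)$, we obtain $\re(\overline{b(0)}w)=\max_\beta\re(\bar a_\beta w)$. Letting $n\to-\infty$ gives the same identity with the minimum. So $\re(\bar a_\beta w)$ does not depend on $\beta$, which is the required orthogonality.

Conversely, suppose that $\tau=\tau'$ and that $\nu'$ is the translate of $\nu$ by such a $w$. Replacing $z$ by $z-w$ changes all $\lambda_\alpha$ by the same constant, so $b(z-w)=b(z)$. Hence $b'=b+w$, and by \eqref{rhob} the densities agree on $O$. \qed

\subsection{Proof of Proposition \ref{finiteN}}

Both identities used here are known. For the first see \cite{BGNTW,Gr}; the second is the finite $N$ form of the Hamilton--Jacobi equation used in \cite{HZ}. Put $K_s=A-z+\sqrt{s/N}\,G$, $S=S_A(z,\cdot)$ and $U=U_A(z)$.

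Expand $\det K_\tau$ in the minors of $G$. These are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. With $e_j$ denoting the elementary symmetric functions of the eigenvalues, the Cauchy--Binet formula gives
\[
\E|\det K_\tau|^2=\sum_{j=0}^Nj!\Big(\frac\tau N\Big)^je_{N-j}(K_0^*K_0)=\frac N\tau\int_0^\infty e^{N(S(t)-t/\tau)}dt .
\]
The function $\phi(t)=S(t)-t/\tau-U$ is non-positive. Since $S'\le1/t$, it is at most $\log(t/\tau)+1-t/\tau$ for $t\ge\tau$. Thus $\int e^{N\phi}\le\int e^\phi\le3\tau$, and $\E e^{N(\Phi_N-U)}\le3N$. By Jensen's inequality,
\begin{equation}\label{upper}
\E(\Phi_N-U)_+\le\frac{\log(3N+1)}N .
\end{equation}

Next let $f(s,\eta)=\frac1N\E\log\det(K_s^*K_s+\eta^2)$ for $\eta>0$. Direct differentiation gives
\[
\sum_{i,j}\partial_{K_{ij}}\partial_{\bar K_{ij}}\log\det(K^*K+\eta^2)=\eta^2\big({\rm Tr}\,(K^*K+\eta^2)^{-1}\big)^2 .
\]
By the heat equation and Jensen's inequality,
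\[
\partial_sf=\eta^2\,\E\big[\tr{(K_s^*K_s+\eta^2)^{-1}}^2\big]\ge\tfrac14(\partial_\eta f)^2 .
\]
Fix $t,\varepsilon>0$ and put $v=\sqrt t/\tau$. Along the line $\eta=\varepsilon+v(\tau-s)$, the derivative of $f$ in $s$ is at least $\frac14(\partial_\eta f)^2-v\partial_\eta f\ge-v^2$. Hence $f(\tau,\varepsilon)\ge S(t)-t/\tau$. Let $\varepsilon\downarrow0$, using monotone convergence, and take the supremum over $t$. This gives $\E\Phi_N\ge U$. So $\E|\Phi_N-U|\le2\E(\Phi_N-U)_+$, and \eqref{upper} completes the proof. \qed

\subsection{Proof of Theorem \ref{stability}}

Constants depend only on $R$ and $\tau$. For $\nu,\nu'\in\mathcal P_R$ write $\mu=\mu_{\nu,\tau}$, $\mu'=\mu_{\nu',\tau}$ and $\varepsilon=\|U_\nu-U_{\nu'}\|_\infty$. Put $R_1=R+\sqrt\tau$. By Lemma \ref{maxlemma}, $U_\nu=\Phi_\nu$ for $|z|>R_1$, so $\mu$ and $\mu'$ are supported in $\{|z|\le R_1\}$. After subtracting a constant and applying a fixed cutoff, it suffices to test either Wasserstein distance against functions $f$ supported in $\{|z|\le R_1+1\}$ with Lipschitz constant at most $C$.

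\medskip
{\bf Step 1: From potentials to spectral measures.} We claim that
\begin{equation}\label{epsbound}
W_1(\nu,\nu')\le\frac C{\log(2+1/\varepsilon)} .
\end{equation}
Since $W_1\le2R$, we may assume that $\varepsilon>0$ is small. By \eqref{V}, \eqref{inv} and continuity in $t$, we have $|S_\nu-S_{\nu'}|\le\varepsilon$ at $t=\tau$.

Let $\sigma=\nu-\nu'$. Split the Fourier integral of $\sigma*p_\tau$ by a smooth cutoff at scale $\ell\ge1$. In the inner part use \eqref{conv} and integrate by parts twice. In the outer part use the decay of $p_\tau$. This gives
\[
|\widehat\sigma(\xi)|\,\widehat p_\tau(\xi)\le C\varepsilon\ell^2(1+|\xi|^2)+C\ell^{-2}.
\]
With $\ell=\varepsilon^{-1/4}$ and \eqref{fourier}, we get $|\widehat\sigma(\xi)|\le C\sqrt\varepsilon\,(1+|\xi|^2)e^{\sqrt\tau|\xi|}$.

Fix a Schwartz function $\varphi$ of integral one whose Fourier transform is supported in the unit disc. For $\Lambda\ge1$, replace the test function $f$ by its convolution with $\Lambda^2\varphi(\Lambda\,\cdot)$ and apply Fourier inversion. We obtain
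\[
\Big|\int f\,d\sigma\Big|\le\frac C\Lambda+C\sqrt\varepsilon\,\Lambda^4e^{\sqrt\tau\Lambda}.
\]
The choice $\Lambda=\log(1/\varepsilon)/(4\sqrt\tau)$ proves \eqref{epsbound}.

\medskip
{\bf Step 2: The upper bound in (i).} The average of $\log|\cdot|^2$ over a circle of radius $\delta$ is a $(2/\delta)$-Lipschitz function of the centre. Averaging both potentials over such circles and using Lemma \ref{maxlemma}, we find
\[
\varepsilon\le\frac{4\delta}{\sqrt\tau}+\frac{2W_1(\mu,\mu')}\delta .
\]
Thus $\varepsilon\le CW_1(\mu,\mu')^{1/2}$, and \eqref{epsbound} applies.

\medskip
{\bf Step 3: Optimality in (i).} Put $r=\min(R,\sqrt\tau/4)$. Let $\nu$ be uniform on the circle $|a|=r$, and let $\nu'$ be uniform on $k\ge2$ equally spaced points of this circle. Testing against the distance to these points gives $W_1(\nu,\nu')\ge r/k$.

Let $q=|z|^2+r^2+t$. Both measures are centred, so $\partial_tS\ge1/q$ for both, by Jensen's inequality. In \eqref{SU} we may therefore restrict to $q\ge\tau$. There $|2\re(\bar az)|/q\le2r/\sqrt q\le1/2$ for $|a|=r$, and
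\[
\log(|z-a|^2+t)=\log q-\sum_{n\ge1}\frac1n\Big(\frac{2\re(\bar az)}q\Big)^n .
\]
The terms with $n<k$ have the same integrals against $\nu$ and $\nu'$. Hence $\varepsilon\le2^{2-k}$.

Mollify a test function $f$ at scale $\delta\le1$ and use $\mu-\mu'=\frac1{4\pi}\Delta(U_\nu-U_{\nu'})$. This gives $W_1(\mu,\mu')\le C\delta+C\varepsilon/\delta$, and so $W_1(\mu,\mu')\le C2^{-k/2}$. Together with $W_1(\nu,\nu')\ge r/k$, this proves the reverse inequality as $k\to\infty$.

\medskip
{\bf Step 4: Proof of (ii).} Let $\|\cdot\|_1$ be the $L^1$ norm on $\{|z|\le R_1+1\}$. Fix a sequence in $\mathcal P_R$ whose functions $U_\nu$ are dense in $\{U_\nu:\nu\in\mathcal P_R\}$ for this norm. Let $\widehat\nu$ be its first member with
\[
\|\Phi_N-U_{\widehat\nu}\|_1\le\inf_{\nu\in\mathcal P_R}\|\Phi_N-U_\nu\|_1+\frac1N .
\]
This is a measurable function of the eigenvalues of $X$. Since $A$ is normal, $U_A=U_{\nu_A}$. The triangle inequality and Proposition \ref{finiteN} give
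\[
\E\|U_{\widehat\nu}-U_{\nu_A}\|_1\le\frac{C\log N}N .
\]
The difference $U_{\widehat\nu}-U_{\nu_A}$ is harmonic for $|z|>R_1$ and vanishes at infinity. Its supremum norm $\varepsilon$ is therefore attained in $\{|z|\le R_1\}$. Averaging over a disc of radius $\delta=N^{-1/3}$ around a maximum point gives
\[
\varepsilon\le\frac{4\delta}{\sqrt\tau}+\frac{\|U_{\widehat\nu}-U_{\nu_A}\|_1}{\pi\delta^2},\qquad\text{so}\qquad \E\,\varepsilon\le CN^{-1/3}\log N .
\]
Thus $\varepsilon\le N^{-1/6}$ outside an event of probability at most $CN^{-1/6}\log N$. Use $W_1\le2R$ on this event and \eqref{epsbound} on its complement. \qed

\end{document}
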